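\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\relint}{ri}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\title{A Sharp Threshold for Identifying Active Subfunctions in Randomly Perturbed Convex Finite-Max Minimisation}
\author{Claude}
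\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how accurately a convex finite-max problem must be solved before its active subfunctions can be read off. We take $N$ convex subfunctions of $n$ variables, with subgradients bounded by $G$, together with a supercoercive convex term such as a compact convex constraint. The subfunctions are perturbed by independent random offsets of scale $\sigma$ and a common random linear term of scale $\tau\le G$, whose laws satisfy regularity conditions met by Laplace noise. We prove that, with probability at least $1-\delta$, explicit threshold rules return the exact active set of the perturbed problem from every primal or dual point whose optimality gap is below $\delta^2\sigma\tau/(576\,G(n+1)^2)$. This level involves neither $N$, nor the curvature of the subfunctions, nor the size of the domain, and no nondegeneracy is assumed. When $G/\tau\ge6n$, it is optimal for threshold rules up to the constant. We also show that the expected number of active subfunctions is at most $1+G/\tau$ in every dimension. Finally, for subfunctions with Lipschitz gradients on a ball, and a minimiser well inside the ball, we show that with high probability one support correction at a prescribed iteration is exact, and is followed by linear convergence of the extragradient method at a polynomially bounded rate.
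\end{abstract}

\section{Introduction}
This paper concerns the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^n}F(x):=f(x)+g(x),\qquad f(x):=\max_{i\in I}f_i(x),
\end{equation}
where $I=\{1,\dots,N\}$ with $N\ge2$, the subfunctions $f_i\colon\R^n\to\R$ are convex, and $g$ is proper, convex and lower semicontinuous (lsc). The associated saddle point problem over the probability simplex $\Delta^N$ is
\begin{equation}\label{eq:saddle}
\min_{x\in\R^n}\max_{y\in\Delta^N}\phi(x,y)+g(x),\qquad\phi(x,y):=\sum_{i\in I}y_if_i(x).
\end{equation}
We write $I(x)$ for the set of indices attaining the maximum at $x$. When $N$ is large, one would like to find $I(x^*)$ for a minimiser $x^*$ early in a computation, and then discard the other subfunctions.

\paragraph{Identification of active subfunctions.}
For $g=0$ and smooth subfunctions, Ras, Tam and Uteda~\cite{RTU} showed that several sets computed from a convergent sequence for~\eqref{eq:saddle} eventually equal $I(x^*)$. Their results rely on nondegeneracy conditions or on an identification function. They proposed a \emph{support correction} heuristic, which replaces $I$ by such a set after $k_0$ iterations, and observed that it speeds up convergence. They also pointed out its main difficulty: one cannot tell whether $k_0$ is large enough. Among the extensions they left open are the term $g$ and sums of maxima.

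The same difficulty runs through the theory of active constraints. The classical results~\cite{BurkeMore,Wright,FFK,HareLewis} hold in a neighbourhood of unspecified size. Explicit iteration counts are known for the proximal gradient method~\cite{Nutini} and the away-step Frank--Wolfe method~\cite{Bomze}, and recently for primal-dual methods on degenerate problems~\cite{Diaz}. These counts involve quantities such as the smallest positive slack or multiplier at the solution, or an error bound constant. Such quantities are not known in advance and can be arbitrarily bad.

\paragraph{Random perturbations.}
In broad classes of problems, nondegeneracy holds for almost every perturbation~\cite{Spingarn,DIL}, but this gives no bound on $k_0$. The quantitative results on identification that we know of concern linear structure. The closest is the smoothed analysis of Spielman and Teng~\cite{ST}, who showed that an approximate solution of a linear program with Gaussian perturbed data can be rounded to the optimal basis. Their analysis perturbs the whole constraint matrix, and the required accuracy depends polynomially on the number of constraints. Slacks and multipliers of linear programs with a perturbed right-hand side and objective are estimated in~\cite{Bach}. Polynomially bounded linear rates are known for perturbed matrix games~\cite{AS} and random linear programs~\cite{Xiong}. For smooth objectives, Cortild and Cartis~\cite{CC} obtain linear rates under Wishart perturbations, which add curvature to the problem.

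\paragraph{Our Contributions.}
We let the subfunctions be
\begin{equation}\label{eq:model}
f_i(x)=c_i(x)+\langle v,x\rangle+b_i,
\end{equation}
where the convex functions $c_i$ are fixed and have subgradients bounded by $G$. The \emph{offsets} $b_i$ and the \emph{tilt} $v$ are random, with scales $\sigma$ and $\tau$ in the sense of Assumption~\ref{ass}, and $g$ is supercoercive. Put $\kappa=G/\tau\ge1$. Our main result, Theorem~\ref{thm:main}, states that with probability at least $1-\delta$,
\begin{equation}\label{eq:intro}
F(x)-\min F\le\eps<\frac{\delta^2\sigma}{576\,\kappa(n+1)^2}
\quad\Longrightarrow\quad
\bigl\{i\colon f(x)-f_i(x)\le2\sqrt{\kappa\sigma\eps}\bigr\}=I(x^*).
\end{equation}
This holds for all $x$ and $\eps$ simultaneously, so it applies to every algorithm. The algorithm need not know $b$ or $v$. The same accuracy suffices for a rule based on multipliers. We complement this result as follows.
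\begin{itemize}
\item The level in~\eqref{eq:intro} is optimal for threshold rules, jointly in $\delta,\sigma,\kappa$ and $n$, when $\kappa\ge6n$ (Theorem~\ref{thm:lower}).
\item The expected number of active subfunctions is at most $1+\kappa$ (Theorem~\ref{thm:count}). If the tilt has a Lipschitz log-density, then $n$ can be replaced in~\eqref{eq:intro} by $2\kappa+\log_2(1/\delta)$, at the cost of doubling the failure probability.
\item The result extends to sums of maxima, and to feasible points of convex programs without a constraint qualification (Proposition~\ref{prop:general}).
\item For subfunctions with Lipschitz gradients on a ball, we obtain an a priori value of $k_0$. If the minimiser lies in the concentric ball of half the radius, we also obtain a polynomially bounded linear rate after the correction (Theorem~\ref{thm:correction}).
\end{itemize}
All of these statements concern the perturbed problem, whose active set may differ from that of the unperturbed one.

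The main difficulty in~\eqref{eq:intro} is to control an unlimited number of nonlinear inactive subfunctions on a whole sublevel set, which may be very elongated. Passing through the distance to $x^*$ would introduce the size of the domain and lose a power of $\sigma$. Instead, we show that with high probability $F-\min F$ dominates a multiple of the Bregman distance of any prescribed Lipschitz convex function. We apply this to a smoothed maximum of the subfunctions, which controls all of them at once.

Section~\ref{sec:prelim} sets out the model and our tools. Section~\ref{sec:saddle} studies the saddle point of the perturbed problem. Section~\ref{sec:ident} contains the identification results, and Section~\ref{sec:correction} applies them to support correction.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation \& Definitions.}
The Euclidean norm is $|\cdot|$. Subgradients and tilts are measured in a norm $\|\cdot\|$ on $\R^n$, which may be chosen freely. We write $e$ for the all-ones vector, $e_i$ for the unit vectors, $u_+=\max\{u,0\}$, and $\#A$ for the cardinality of $A$. The face of $\Delta^N$ supported on $A\subseteq I$ is $\Delta^A$. A function $g$ is \emph{supercoercive} if $g(x)/|x|\to\infty$ as $|x|\to\infty$. The \emph{slack} of subfunction $i$ is
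\[a_i(x):=f(x)-f_i(x),\]
and $\mathbf f(x):=(f_1(x),\dots,f_N(x))$. We use the following standard facts.

\begin{lemma}\label{lem:facts}
Let $U\colon\R^n\to\R$ be convex.
\begin{enumerate}[(a)]
\item \cite[Theorem 24.5]{Rock} If finite convex functions $U_k$ converge pointwise to $U$, and $U$ and all $U_k$ are differentiable at $w$, then $\nabla U_k(w)\to\nabla U(w)$.
\item \cite[Theorem 13.51]{RW} There is a set $E$ of full measure on which $U$ is differentiable and $\nabla U$ is differentiable relative to $E$, with a symmetric positive semidefinite derivative.
\item \cite[Theorems 3.1.8 and 3.2.5]{Federer} Let $E\subseteq\R^n$ have full measure, and let $T\colon E\to\R^n$ be injective and differentiable relative to $E$. Then $\int_{T(E)}p=\int_E(p\circ T)\,|\det DT|$ for every Borel function $p\ge0$.
\end{enumerate}
\end{lemma}

\paragraph{The Perturbation Model.}
The following assumption is in force throughout.

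\begin{assumption}\label{ass}
The subfunctions have the form~\eqref{eq:model}, and $v,b_1,\dots,b_N$ are independent. There are constants $\sigma>0$ and $G\ge\tau>0$ with the following properties.
\begin{enumerate}[label=P.\arabic*]
\item\label{P1} The function $g$ is proper, convex, lsc and supercoercive. Each $c_i\colon\R^n\to\R$ is convex and has, at every point of $\dom g$, a subgradient $\xi$ with $\|\xi\|\le G$.
\item\label{P2} For all $i\in I$, $u\in\R$ and $t\in(0,\sigma]$,
\[\Prob(u-t\le b_i<u)\le\frac t\sigma\Bigl(\Prob(b_i\ge u)+\frac1N\Bigr).\]
\item\label{P3} The tilt has an lsc density $p$, and $p_r(w):=\min_{\|u\|\le r}p(w+u)$ satisfies $\int p_r\ge1-r/\tau$ for all $r>0$.
\end{enumerate}
We write $\kappa:=G/\tau$.
\end{assumption}

Condition~\ref{P2} implies that each $b_i$ has a density. The assumption remains valid if $G$ is increased or $\sigma$ is decreased. Replacing $c_i$ by the supremum of its affine minorants with slope of norm at most $G$ does not change it on $\dom g$. In Sections~\ref{sec:saddle} and~\ref{sec:ident} we may therefore suppose that all subgradients of $c_i$, at all points, have norm at most $G$.

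\begin{example}\label{ex:noise}
\begin{enumerate}[(a)]
\item If the hazard rate of $b_i$ is at most $1/(2\sigma)$, then $\Prob(u-t\le b_i<u)\le(e^{t/(2\sigma)}-1)\Prob(b_i\ge u)$. So \ref{P2} holds for every $N$. This covers exponential and Laplace offsets of scale $2\sigma$. The largest of these $N$ offsets is typically of order $\sigma\log N$.
\item Gaussian offsets with standard deviation $\sigma_0$ satisfy~\ref{P2} with $\sigma=\sigma_0/(2\ell)$, where $\ell=2+\sqrt{2\log N}$. Indeed, the standard normal hazard rate is at most $\ell$ on $(-\infty,\ell-1]$, and the density is at most $1/N$ on $[\ell-2,\infty)$.
\item If $\log p$ is $(1/\tau)$-Lipschitz, then $p_r\ge e^{-r/\tau}p$ and~\ref{P3} holds. An example is a tilt with independent Laplace coordinates of scale $\tau$, with $\|\cdot\|=\|\cdot\|_1$.
\item Let $v=\tau_0\zeta$ with $\zeta$ standard Gaussian, and put $W=\E\max_{\|u\|\le1}\langle\zeta,u\rangle$. Since $|u|\le\sqrt{\pi/2}\,W\|u\|$, we have $\int p_r\ge1-rW/\tau_0-(rW/\tau_0)^2$. So~\ref{P3} holds with $\tau=\tau_0/(2W)$. For the Euclidean norm, $W\le\sqrt n$.
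\end{enumerate}
\end{example}

\paragraph{A Smoothed Maximum.}
For $t>0$ and $z\in\R^N$, consider the quadratic smoothing~\cite{Nesterov}
\[\psi_t(z):=\max_{y\in\Delta^N}\Bigl\{\langle y,z\rangle-\frac t2|y|^2\Bigr\}.\]
This function is convex, differentiable and nondecreasing in each coordinate. Its gradient is the maximising $y$, and $\psi_t(z)\to\max_iz_i$ as $t\to0$. Its Bregman distance
\[D_t(z,z^*):=\psi_t(z)-\psi_t(z^*)-\langle\nabla\psi_t(z^*),z-z^*\rangle\]
is unchanged when a multiple of $e$ is added to either argument. The next lemma shows that $D_t$ controls all small slacks.

\begin{lemma}\label{lem:slacks}
Let $z,z^*\in\R^N$, and put $a_i=\max_jz_j-z_i$, $a_i^*=\max_jz_j^*-z_i^*$ and $\rho=2\sqrt{tD_t(z,z^*)}$. Suppose that $\gamma>\rho$ and $\gamma\cdot\#\{i\colon a_i^*<\gamma\}\le t$. Then
\[a_i\ge\min\{a_i^*,\gamma\}-\rho\quad\text{for all }i,\qquad\text{and}\qquad a_i\le\rho\quad\text{if }a_i^*=0.\]
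\end{lemma}
\begin{proof}
The vector $\pi=t\nabla\psi_t(z)$ is the projection of $z$ onto $t\Delta^N$. Hence $\pi_i=(m-a_i)_+$, where $m=\max_j\pi_j$ is determined by $\sum_i\pi_i=t$. Define $\pi^*$ and $m^*$ from $z^*$ in the same way. Since $\sum_i(\gamma-a_i^*)_+\le t$, we have $m^*\ge\gamma$.

The number $D_t(z,z^*)$ is the difference between the values of the $t$-strongly concave function $\langle\cdot,z\rangle-\frac t2|\cdot|^2$ at its maximiser $\pi/t$ and at $\pi^*/t$. It is therefore at least $|\pi-\pi^*|^2/(2t)$, so $|\pi-\pi^*|\le\rho/\sqrt2$. As $\min\{a_i,m\}=\max_j(\pi_j-\pi_i)$, it follows that
\[\bigl|\min\{a_i,m\}-\min\{a_i^*,m^*\}\bigr|\le\rho .\]
This gives the first claim. If $a_i^*=0$, then $\pi_i\ge m^*-\rho>0$. Thus $a_i<m$, and the same estimate gives $a_i\le\rho$.
\end{proof}

\section{The Perturbed Saddle Reformulation}\label{sec:saddle}

In this section we describe the exact solution of~\eqref{eq:saddle}. Let $F^*=\min F$, and let
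\[\theta(y):=\min_x\{\phi(x,y)+g(x)\}\le F^*\qquad(y\in\Delta^N)\]
be the dual function. Both minima are attained by~\ref{P1}. For fixed $v$, let $V(b)$ denote $F^*$ as a function of the offsets. This function is finite and convex, and weak duality for the offsets $b'$ gives
\begin{equation}\label{eq:weak}
V(b')\ge\theta(y)+\langle y,b'-b\rangle\qquad\forall b'\in\R^N,\ y\in\Delta^N.
\end{equation}
The next proof uses the threshold argument from the isolation lemma~\cite{MVV}; see also~\cite{BV}.

\begin{lemma}\label{lem:offsets}
Almost surely, $F$ has a unique minimiser $x^*$, and $y^*=\nabla V(b)$ is the only point of $\Delta^N$ with $\theta(y^*)=F^*$. Moreover,
\[I(x^*)=\{i\colon y_i^*>0\}\qquad\text{and}\qquad s:=\#I(x^*)\le n+1.\]
For $t\in(0,\sigma]$,
\begin{equation}\label{eq:near}
\E\,\#\{i\colon0<a_i(x^*)\le t\}\le\frac t\sigma(\E s+1).
\end{equation}
\end{lemma}
\begin{proof}
For fixed $b$, the optimal value is a finite concave function of $v$, and every minimiser is a supergradient of it. So the minimiser is unique for almost every $v$. In the same way, the objective $F^{(i)}$ obtained by deleting subfunction $i$ almost surely has a unique minimiser $x^{(i)}$. Also, $V$ is almost surely differentiable at $b$.

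The optimality condition at $x^*$ is
\[0\in\conv\bigcup_{i\in I(x^*)}\partial f_i(x^*)+\partial g(x^*).\]
By Carath\'eodory's theorem, there is $y^*\in\Delta^N$, supported on at most $n+1$ indices of $I(x^*)$, such that $x^*$ minimises $\phi(\cdot,y^*)+g$. Thus $\theta(y^*)=F^*$. By~\eqref{eq:weak}, every $y$ with $\theta(y)=F^*$ is a subgradient of $V$ at $b$, and so equals $\nabla V(b)$.

Now define
\[\beta_i:=\max_{j\ne i}\bigl\{c_j(x^{(i)})+b_j\bigr\}-c_i(x^{(i)}),\]
which does not depend on $b_i$. If $b_i\le\beta_i$, then $F\ge F^{(i)}$ with equality at $x^{(i)}$. In this case $x^*=x^{(i)}$, $V(b)=\min F^{(i)}$ and $a_i(x^*)=\beta_i-b_i$. If $b_i>\beta_i$, then $F(x)>\min F^{(i)}$ both for $x=x^{(i)}$ and for $x\ne x^{(i)}$. In this case $V(b)>\min F^{(i)}$, and convexity of $V$ in $b_i$ gives $y_i^*>0$. Since $b_i\ne\beta_i$ almost surely, the conditions $i\in I(x^*)$, $y_i^*>0$ and $b_i\ge\beta_i$ are almost surely equivalent.

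Finally, let $u_i\ge\beta_i$ be any random variables such that $u_i$ depends only on $v$ and $(b_j)_{j\ne i}$. Applying~\ref{P2} conditionally, we obtain
\begin{equation}\label{eq:window}
\sum_{i\in I}\Prob(u_i-t\le b_i<u_i)\le\frac t\sigma\Bigl(\sum_{i\in I}\Prob(b_i\ge\beta_i)+1\Bigr)=\frac t\sigma(\E s+1).
\end{equation}
The choice $u_i=\beta_i$ gives~\eqref{eq:near}.
\end{proof}

From now on we discard the null event in Lemma~\ref{lem:offsets}. The tilt gives a second bound on $s$, which does not involve the dimension. Its proof changes variables from the tilt to the solution, as is done for objective perturbation in~\cite{CMS}.

\begin{theorem}\label{thm:count}
Under Assumption~\ref{ass}, $\E s\le1+\kappa$. If $\log p$ is $(1/\tau)$-Lipschitz, then also
\[\E\lambda^{s-1}\le e^{(\lambda-1)\kappa}\qquad\forall\lambda\ge1.\]
\end{theorem}
\begin{proof}
Let $\lambda>1$ and $r=(\lambda-1)G$. We will show that
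\begin{equation}\label{eq:pgf}
\E\Bigl[\frac{p_r(v)}{p(v)}\,\lambda^{s-1}\Bigr]\le1.
\end{equation}
The second claim then follows from $p_r\ge e^{-r/\tau}p$. For the first, the inequality $\lambda^{s-1}\ge1+(\lambda-1)(s-1)$ and~\ref{P3} give $\E[(s-1)p_r(v)/p(v)]\le\kappa$, and $p_r\uparrow p$ as $\lambda\downarrow1$.

Suppose first that $g$ and all $c_i$ are finite and $C^\infty$, and that $g$ is strongly convex. For nonempty $A\subseteq I$, the set $M_A=\{x\colon I(x)=A\}$ depends on $b$ but not on $v$. Apply Sard's theorem to the differences of the functions $c_i$, $i\in A$. For almost every $b$, it shows that each nonempty $M_A$ is a manifold of dimension $n+1-\#A$, on which the gradients $\nabla c_i$, $i\in A$, are affinely independent. Fix such a $b$. Let $M$ be the disjoint union of the $n$-dimensional manifolds $M_A\times\relint\Delta^A$, and define
\[\Theta_\lambda\colon M\to\R^n,\qquad\Theta_\lambda(x,y)=-\nabla g(x)-\lambda\sum_iy_i\nabla c_i(x).\]
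If $\Theta_\lambda(x,y)=w$, then $x$ is the unique minimiser of $\lambda\max_i(c_i+b_i)+g+\langle w,\cdot\rangle$, and affine independence determines $y$. So $\Theta_\lambda$ is injective, and so is $\Theta_1$.

The derivative of $\Theta_\lambda$ maps the $y$-directions onto the normal space of $M_A$. It is therefore block triangular, with Jacobian
\[J_\lambda(x,y)=\lambda^{\#A-1}\,k_A(x)\,\det\Bigl(\nabla^2g(x)+\lambda\sum_iy_i\nabla^2c_i(x)\Bigr)\Big|_{T_xM_A}.\]
Here the quadratic form is restricted to the tangent space, and $k_A(x)>0$ does not depend on $\lambda$. By convexity, $J_\lambda\ge\lambda^{\#A-1}J_1$. Since $\|\Theta_\lambda-\Theta_1\|\le r$, two changes of variables give
\[1\ge\int_Mp(\Theta_\lambda)J_\lambda\ge\int_Mp_r(\Theta_1)\,\lambda^{\#A-1}J_1=\int_{\Theta_1(M)}p_r(v)\,\lambda^{s-1}\,dv.\]
By Lemma~\ref{lem:offsets}, $v=\Theta_1(x^*,y^*)\in\Theta_1(M)$ almost surely. Averaging over $b$ proves~\eqref{eq:pgf} in the smooth case.

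In general, let $c_i^k$ be a mollification of $c_i$ with uniform error at most $1/k$. Let $g^k$ be such a mollification of $\inf_u\{g(u)+k|\cdot-u|\}$, plus $|\cdot|^2/k$. These data satisfy~\ref{P1} with the same $G$. Denote by $V_k$ and $s_k$ the corresponding optimal value and number of active subfunctions. Once $k$ exceeds the Euclidean Lipschitz constant of $f$, we have
\[V(b)-2/k\le V_k(b)\le V(b)+(2+|x^*|^2)/k\]
for any minimiser $x^*$ of $F$. Thus $V_k\to V$ pointwise, and Lemma~\ref{lem:facts}(a) gives $\nabla V_k(b)\to\nabla V(b)$ almost surely. By Lemma~\ref{lem:offsets}, $s_k$ and $s$ count the positive entries of these gradients, so $s\le\liminf_ks_k$. Fatou's lemma yields~\eqref{eq:pgf}.
\end{proof}

\section{Active Set Identification}\label{sec:ident}

We now pass from the exact solution to approximate ones.

\subsection{Growth Under a Random Tilt}

The following lemma adapts the contact set method of Aleksandrov, Bakelman and Pucci (see~\cite{CafCab,Savin}). The paraboloids of that method are replaced by a general convex function.

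\begin{lemma}\label{lem:tilt}
Let $\Phi$ be proper, convex, lsc and supercoercive. Let $h\colon\R^n\to\R$ be convex, with all subgradients of norm at most $r$. Suppose that $\Phi$ and $h$ are deterministic and $v$ satisfies~\ref{P3}. Then, with probability at least $1-r/\tau$, there exist $\bar x\in\dom\Phi$ and $\xi\in\partial h(\bar x)$ such that
\begin{equation}\label{eq:growth}
\Phi(x)-\Phi(\bar x)+\langle v,x-\bar x\rangle\ge h(x)-h(\bar x)-\langle\xi,x-\bar x\rangle\qquad\forall x\in\R^n.
\end{equation}
\end{lemma}
\begin{proof}
Let $\mathcal G(h)$ be the set of $v$ for which such a pair exists. The right side of~\eqref{eq:growth} is nonnegative, so $\bar x$ minimises $\Phi+\langle v,\cdot\rangle$.

Suppose that convex functions $h_k$, with subgradients bounded by $r$, converge uniformly to $h$, and that $v_k\in\mathcal G(h_k)$ converge to $v$. The corresponding pairs $(\bar x_k,\xi_k)$ are bounded, by supercoercivity. Any cluster point $(\bar x,\xi)$ has $\xi\in\partial h(\bar x)$, and satisfies~\eqref{eq:growth} because $\Phi$ is lsc. It follows that $\mathcal G(h)$ is closed and contains every point lying in infinitely many $\mathcal G(h_k)$. Hence $\Prob(v\in\mathcal G(h))\ge\limsup_k\Prob(v\in\mathcal G(h_k))$. By mollification, we may therefore assume that $h$ is smooth.

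The function
\[U(w):=\min_x\{\Phi(x)-h(x)+\langle w,x\rangle\}\]
is finite and concave, and each minimiser is a supergradient of $U$ at $w$. By Lemma~\ref{lem:facts}(b), on a set $E$ of full measure the minimiser is $x(w)=\nabla U(w)$, and $x(\cdot)$ has derivative $-P(w)$ with $P(w)$ positive semidefinite. Define
\[T(w):=w-\nabla h(x(w))\qquad(w\in E).\]
The minimality of $x(w)$ is exactly~\eqref{eq:growth} with $v=T(w)$ and $\bar x=x(w)$. Thus $T(E)\subseteq\mathcal G(h)$.

The map $T$ is injective. Indeed, if $T(w)=T(w')=v$, then $x(w)$ and $x(w')$ both minimise $\Phi+\langle v,\cdot\rangle$. By~\eqref{eq:growth}, $x(w')$ then minimises $h-\langle\nabla h(x(w)),\cdot\rangle$. So $\nabla h(x(w'))=\nabla h(x(w))$, and hence $w=w'$.

A product of two positive semidefinite matrices has nonnegative eigenvalues. Therefore $\det DT(w)=\det\bigl(\mathrm{Id}+\nabla^2h(x(w))P(w)\bigr)\ge1$. Since $\|T(w)-w\|\le r$, Lemma~\ref{lem:facts}(c) gives
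\[\Prob(v\in\mathcal G(h))\ge\int_Ep(T(w))\,dw\ge\int p_r\ge1-r/\tau.\qedhere\]
\end{proof}

\begin{proposition}\label{prop:growth}
Let $t>0$ and $\eta\in(0,1)$. Each of the following events has probability at least $1-\kappa\eta$.
\begin{enumerate}[(a)]
\item $F(x)-F^*\ge\eta D_t(\mathbf f(x),\mathbf f(x^*))$ for all $x\in\dom g$.
\item $y_i^*\ge\eta/s$ for all $i\in I(x^*)$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Condition on $b$, and put $z(x)=(c_i(x)+b_i)_{i\in I}$. The function $h=\eta\psi_t\circ z$ is convex. Its subgradients have norm at most $\eta G$, because $\psi_t$ is $1$-Lipschitz in the maximum norm. Apply Lemma~\ref{lem:tilt} with $\Phi=\max_iz_i+g$. With probability at least $1-\kappa\eta$, we obtain~\eqref{eq:growth} with $\bar x=x^*$, and its left side is $F(x)-F^*$.

Write $z^*=z(x^*)$. For $\lambda\in(0,1)$, convexity of the $c_i$ and monotonicity of $\psi_t$ give
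\[\lambda\langle\xi,x-x^*\rangle\le h(x^*+\lambda(x-x^*))-h(x^*)\le\eta\bigl[\psi_t(z^*+\lambda(z(x)-z^*))-\psi_t(z^*)\bigr].\]
Dividing by $\lambda$ and letting $\lambda\downarrow0$, we get $\langle\xi,x-x^*\rangle\le\eta\langle\nabla\psi_t(z^*),z(x)-z^*\rangle$. So the right side of~\eqref{eq:growth} is at least $\eta D_t(z(x),z^*)$. This equals $\eta D_t(\mathbf f(x),\mathbf f(x^*))$, since $\mathbf f(x)-z(x)$ is a multiple of $e$.

(b) With probability at least $1-\kappa\eta$, event (a) holds for infinitely many $t\in\{1,\frac12,\frac13,\dots\}$. For small $t$, the gradient $\nabla\psi_t(\mathbf f(x^*))$ is the uniform distribution $\bar y$ on $I(x^*)$. Letting $t\to0$ gives $F(x)-F^*\ge\eta(f(x)-\phi(x,\bar y))$ for all $x$. That is, $x^*$ minimises the convex function
\[(1-\eta)f+\eta\phi(\cdot,\bar y)+g.\]
Its optimality condition provides $y\in\Delta^{I(x^*)}$ such that $\theta((1-\eta)y+\eta\bar y)=F^*$. By uniqueness of $y^*$, we conclude that $y^*=(1-\eta)y+\eta\bar y\ge\eta\bar y$.
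\end{proof}

\subsection{The Identification Threshold}

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{ass} holds. Let $\delta\in(0,1)$ and $d\ge\E s$, and set
\[\eps_0:=\frac{\delta^2\sigma}{576\,\kappa d^2}.\]
With probability at least $1-\delta-\Prob(s>d)$, the following assertions hold for all $\eps\in[0,\eps_0)$, $x\in\R^n$ and $y\in\Delta^N$.
\begin{enumerate}[(a)]
\item If $F(x)-F^*\le\eps$, then $\bigl\{i\colon f(x)-f_i(x)\le2\sqrt{\kappa\sigma\eps}\bigr\}=I(x^*)$.
\item If $F^*-\theta(y)\le\eps$, then $\bigl\{i\colon y_i>\sqrt{\eps/(\kappa\sigma)}\bigr\}=I(x^*)$.
\item If $F(x)-\theta(y)\le\eps$, then $\bigl\{i\colon f(x)-f_i(x)\le\kappa\sigma y_i\bigr\}=I(x^*)$.
\item $y_i^*\ge\delta/(6\kappa d)$ for $i\in I(x^*)$, and $a_i(x^*)>\delta\sigma/(6d)$ for $i\notin I(x^*)$.
\end{enumerate}
For $d=n+1$, this probability is at least $1-\delta$. If $\log p$ is $(1/\tau)$-Lipschitz, then for $d=1+2\kappa+\log_2(1/\delta)$ it is at least $1-2\delta$.
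\end{theorem}
\begin{proof}
Put
\[\gamma=\frac{\delta\sigma}{6d},\qquad\alpha=\frac\gamma{\kappa\sigma},\qquad t=d\gamma,\qquad\eta=d\alpha.\]
Then $\kappa\eta=\delta/6$, $t/\eta=\kappa\sigma$ and $\eps_0=\alpha\gamma/16$.

Consider $V$ as a function of $b_i$ alone. It is convex and constant on $(-\infty,\beta_i]$, and by~\eqref{eq:weak} with $y=e_i$ its slope eventually exceeds $\alpha<1$. Let $\beta_i'\ge\beta_i$ be the first point at which its right derivative is at least $\alpha$. This point does not depend on $b_i$. We work on the intersection of $\{s\le d\}$ with the following four events:
\begin{enumerate}[(i)]
\item no $i$ has $0<a_i(x^*)\le\gamma$;
\item no $i$ has $\beta_i'\le b_i<\beta_i'+\gamma$;
\item the event in Proposition~\ref{prop:growth}(a);
\item the event in Proposition~\ref{prop:growth}(b).
\end{enumerate}
By~\eqref{eq:near} and~\eqref{eq:window}, each of (i) and (ii) fails with probability at most $(d+1)\gamma/\sigma\le\delta/3$. Each of (iii) and (iv) fails with probability at most $\delta/6$. So the intersection has the stated probability. Assertion (d) follows from (i), (iv) and $s\le d$.

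(a) Apply Lemma~\ref{lem:slacks} with $z=\mathbf f(x)$ and $z^*=\mathbf f(x^*)$. By (i), exactly $s\le d$ indices have $a_i(x^*)<\gamma$. By (iii),
\[\rho\le2\sqrt{t\eps/\eta}=2\sqrt{\kappa\sigma\eps}<\gamma/2.\]
The hypotheses of the lemma therefore hold, and it yields
\begin{equation}\label{eq:primal}
a_i(x)\le2\sqrt{\kappa\sigma\eps}<\gamma/2\quad(i\in I(x^*)),\qquad a_i(x)>\gamma/2\quad(i\notin I(x^*)).
\end{equation}

(b) Let $i\in I(x^*)$. Since $y_i^*\ge\alpha$, we have $b_i\ge\beta_i'$, and then $b_i\ge\beta_i'+\gamma$ by (ii). Together with~\eqref{eq:weak}, this gives
\[\theta(y)-\gamma y_i\le V(b-\gamma e_i)\le F^*-\alpha\gamma.\]
For the inactive indices, we use $\theta(y)\le\phi(x^*,y)+g(x^*)=F^*-\sum_jy_ja_j(x^*)$ and (i). We obtain
\begin{equation}\label{eq:dual}
y_i\ge\alpha-\frac\eps\gamma>\frac{15\alpha}{16}\quad(i\in I(x^*)),\qquad y_i\le\frac\eps\gamma<\frac\alpha{16}\quad(i\notin I(x^*)).
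\end{equation}
Since $\eps/\gamma\le\sqrt{\eps/(\kappa\sigma)}<\alpha/4$, the claim follows.

(c) Both~\eqref{eq:primal} and~\eqref{eq:dual} apply. The claim follows by comparing them, as $\kappa\sigma\alpha=\gamma$.

For the last statements, Lemma~\ref{lem:offsets} gives $s\le n+1$. For the second choice of $d$, Theorem~\ref{thm:count} gives $\E s\le d$ and $\Prob(s>d)\le e^\kappa2^{1-d}\le\delta$.
\end{proof}

\begin{remark}
Rule (a) has the square root form of the measure $I_{\rm eps}$, which performed best in the experiments of~\cite{RTU}. Here, however, $\eps$ must bound the full optimality gap. Rule (c) does not use $\eps$. By decreasing $\sigma$ or increasing $G$, we can arrange that $\kappa\sigma=1$. Then (c) becomes the parameter-free measure $I_\oplus=\{i\colon f(x)-f_i(x)\le y_i\}$ of~\cite{RTU}. With probability at least $1-\delta$, that measure is therefore exact at every duality gap below $\delta^2\min\{\sigma,1/\kappa\}^2/(576(n+1)^2)$.
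\end{remark}

The next result shows that the reduced problem has the same approximate solutions as the original one. For nonempty $A\subseteq I$, write $F_A=\max_{i\in A}f_i+g$.

\begin{corollary}\label{cor:reduced}
On the event of Theorem~\ref{thm:main}, let $A=I(x^*)$. If $F_A(x)<F^*+\eps_0$, then $F_A(x)=F(x)$. In particular, $x^*$ is the unique minimiser of $F_A$.
\end{corollary}
\begin{proof}
By convexity, $F_A<F^*+\eps_0$ on the segment $[x^*,x]$. If $F(x)>F_A(x)$, then the segment contains a point $x'$ with $\max_{i\notin A}f_i(x')=\max_{i\in A}f_i(x')$. At this point $F(x')=F_A(x')<F^*+\eps_0$, while an index outside $A$ has zero slack. This contradicts Theorem~\ref{thm:main}(a).
\end{proof}

If some false positives are acceptable, one factor of $d$ can be saved.

\begin{corollary}\label{cor:safe}
Suppose Assumption~\ref{ass} holds. Let $\delta\in(0,1)$ and $d=1+\min\{n,\kappa\}$. With probability at least $1-\delta$, for every $x$ with $F(x)-F^*<\delta^2\sigma/(192\kappa d)$, the set $\{i\colon a_i(x)\le\sigma/2\}$ contains $I(x^*)$ and has at most $6d/\delta$ elements.
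\end{corollary}
\begin{proof}
Let $B=\{i\colon a_i(x^*)\le\sigma\}$. Lemma~\ref{lem:offsets} and Theorem~\ref{thm:count} give $\E\,\#B\le3d$, so $\#B\le6d/\delta$ with probability at least $1-\delta/2$. Apply Proposition~\ref{prop:growth}(a) with $t=6d\sigma/\delta$ and $\eta=\delta/(2\kappa)$. On both events, Lemma~\ref{lem:slacks} applies with $\gamma=\sigma$ and $\rho<\sigma/2$. It shows that the set in question lies between $I(x^*)$ and $B$.
\end{proof}

\subsection{Sharpness}

By Theorem~\ref{thm:main}, identification fails at accuracy $\eps$ with probability at most $24(n+1)\sqrt{\kappa\eps/\sigma}$. We now give a matching lower bound. It holds however the tolerances are chosen: in event (a) below an inactive subfunction has zero slack, and in event (b) an active subfunction has zero multiplier.

\begin{theorem}\label{thm:lower}
Let $\sigma,\tau,G>0$, and let $m$ be an integer with $1\le m\le\min\{n,\kappa/6\}$. There is an instance with $N=m+1$ satisfying Assumption~\ref{ass}, with $\log p$ being $(1/\tau)$-Lipschitz, such that for every $\eps>0$ each of the following events has probability at least
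\[\frac1{192}\min\Bigl\{1,\ m\sqrt{\kappa\eps/\sigma}\Bigr\}.\]
\begin{enumerate}[(a)]
\item Some $x$ with $F(x)-F^*\le\eps$ has $I(x)\supsetneq I(x^*)$.
\item Some $y\in\Delta^N$ with $F^*-\theta(y)\le\eps$ has $y_i=0$ for an index $i\in I(x^*)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Index the subfunctions by $0,\dots,m$, and take
\[c_0=0,\qquad c_i(x)=Gx_i\quad(1\le i\le m),\qquad g(x)=\frac\mu2|x|^2,\qquad\mu=\frac{G\tau}{2\sigma}.\]
Let the offsets be exponential with mean $2\sigma$. Let $v$ have independent Laplace coordinates of scale $\tau$, and use $\|\cdot\|=\|\cdot\|_1$. For $1\le i\le m$, put
\[Z_i=\frac{b_0-b_i}{2\sigma}+\frac{v_i}\tau.\]
Suppose that $\sum_i(-Z_i)_+\le\kappa$. Then the saddle point is
\[y_i^*=\frac{(-Z_i)_+}\kappa,\qquad y_0^*=1-\sum_{i=1}^my_i^*,\qquad x^*=-\frac1\mu\Bigl(v+G\sum_{i=1}^my_i^*e_i\Bigr).\]
Indeed, $x^*$ minimises $\phi(\cdot,y^*)+g$, and $f_0(x^*)-f_i(x^*)=2\sigma(Z_i)_+$.

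If $Z_i>0$, then $x=x^*+(2\sigma Z_i/G)e_i$ has $I(x)=I(x^*)\cup\{i\}$ and $F(x)-F^*=\sigma Z_i^2/\kappa$. If $Z_i<0$, then $i$ is active, and $y=y^*+y_i^*(e_0-e_i)$ has $y_i=0$ and
\[F^*-\theta(y)=\frac{G^2(y_i^*)^2}{2\mu}=\frac{\sigma Z_i^2}\kappa.\]

Let $\zeta=\min\{1/m,\sqrt{\kappa\eps/\sigma}\}$. Take $J=(0,\zeta]$ for (a) and $J=[-\zeta,0)$ for (b). By the above, the event in question contains the disjoint events
\[E_i=\Bigl\{Z_i\in J,\quad Z_j\notin J\ \ \forall j\ne i,\quad\sum_{j\ne i}(-Z_j)_+\le\kappa-1\Bigr\}.\]
Condition on a value $b_0\le2\sigma$; such values have total probability more than $1/2$. The $Z_j$ are then independent, with $\E(-Z_j)_+\le3/2$ and
\[\frac\zeta{24}\le(1-e^{-1})\frac{e^{-2}}2\,\zeta\le\Prob(Z_j\in J)\le\frac\zeta2.\]
For the lower bound we used that, when $b_j\le2\sigma$, the relevant values of $v_j/\tau$ lie in $[-2,2]$. The union bound and Markov's inequality now give, conditionally,
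\[\Prob(E_i)\ge\frac\zeta{24}\Bigl(1-\frac{m\zeta}2-\frac{3(m-1)}{2(\kappa-1)}\Bigr)\ge\frac\zeta{96}.\]
Summing over $i$ and averaging over $b_0$ gives the bound $m\zeta/192$.
\end{proof}

When $\kappa\ge6n$, the choice $m=n$ shows that the level $\eps_0$ with $d=n+1$ is optimal up to an absolute constant, for all $\delta<1/192$. When $6\le\kappa<6n$, the choice $m=\lfloor\kappa/6\rfloor$ matches the dimension-free level, apart from the term $\log_2(1/\delta)$ in $d$. Letting $\sigma\to0$ or $\tau\to0$ shows that both perturbations are needed.

\subsection{Generalised Problems}

The proof of Theorem~\ref{thm:main} also covers sums of maxima and inequality constraints.

\begin{proposition}\label{prop:general}
Let $c_i,g,b,v$ satisfy Assumption~\ref{ass}, and let $\delta\in(0,1)$.
\begin{enumerate}[(a)]
\item Partition $I$ into blocks $I_1,\dots,I_m$, each with at least two elements, and consider
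\[F(x)=\sum_{l=1}^m\max_{i\in I_l}\{c_i(x)+b_i\}+\langle v,x\rangle+g(x).\]
Measure each slack within its own block, let $y$ range over $\prod_l\Delta^{I_l}$, and put $\phi(x,y)=\sum_iy_i(c_i(x)+b_i)+\langle v,x\rangle$. With probability at least $1-\delta$, assertions (a)--(d) of Theorem~\ref{thm:main} hold with $d=n+m$ and with $m\kappa$ in place of $\kappa$.
\item Consider minimising $g+\langle v,\cdot\rangle$ subject to $c_i(x)+b_i\le0$ for all $i\in I$. With probability at least $1-\delta$, either no point of $\dom g$ is feasible, or the solution is unique and the following holds. For every $\eps<\delta^2\sigma/(576\kappa(n+2)^2)$ and every feasible $\eps$-minimiser $x$, the set of constraints active at the solution is
\[\bigl\{i\colon c_i(x)+b_i\ge-2\sqrt{\kappa\sigma\eps}\bigr\}.\]
\end{enumerate}
\end{proposition}
\begin{proof}
(a) In Lemma~\ref{lem:offsets}, take the maximum defining $\beta_i$ over the block of $i$. For fixed subgradients, the optimality condition is a system of $n+m$ linear equations in $y\ge0$. A basic solution gives $s\le n+m$, and the rest of that proof is unchanged. In Proposition~\ref{prop:growth}, take $h=\eta\sum_l\psi_t((c_i+b_i)_{i\in I_l})$, whose subgradients have norm at most $\eta mG$. Then $F-F^*$ dominates $\eta$ times the sum of the Bregman distances of the blocks, and hence $\eta$ times each of them. Part (b) of that proposition follows with $\bar y$ uniform on the active indices of each block. The proof of Theorem~\ref{thm:main} now applies, with Lemma~\ref{lem:slacks} used on each block.

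(b) Feasibility depends only on $b$, and solutions are almost surely unique as before. If the problem without constraint $i$ has the solution $x^{(i)}$, put $\beta_i=-c_i(x^{(i)})$. If it is infeasible, put $\beta_i=+\infty$. When $b_i\le\beta_i<\infty$, the full problem has the solution $x^{(i)}$, with slack $\beta_i-b_i$ in constraint $i$. When $b_i>\beta_i$, deleting constraint $i$ strictly decreases the optimal value, which may be $+\infty$.

At most $n+1$ indices are of the second kind. To see this, choose a level $\ell$ below the optimal value and above all the decreased values. The convex sets $\{g+\langle v,\cdot\rangle\le\ell,\ c_i+b_i\le0\}$, $i\in I$, have empty intersection. By Helly's theorem, so does a subfamily of at most $n+1$ of them, and this subfamily must include every index of the second kind.

Thus at most $n+1$ constraints are active almost surely. By the inequality in~\eqref{eq:window}, a slack in $(0,\gamma]$ occurs at the solution with probability at most $(n+2)\gamma/\sigma$. Now repeat the proof of Proposition~\ref{prop:growth}(a), with $\Phi$ equal to $g$ plus the indicator function of the feasible set, and with $z(x)=(0,c_1(x)+b_1,\dots,c_N(x)+b_N)$. At feasible points the largest entry of $z(x)$ is $0$, and at the solution it is attained at most $n+2$ times. The proof of Theorem~\ref{thm:main}(a) therefore applies with $d=n+2$.
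\end{proof}

\section{Support Correction}\label{sec:correction}

We return to smooth subfunctions and analyse the scheme of~\cite{RTU} with a single correction. In this section $\|\cdot\|=|\cdot|$, and $g$ is the indicator function of the ball $X=\{x\colon|x|\le R\}$. Each $c_i$ is differentiable, and $\nabla c_i$ is $L$-Lipschitz on $X$. We take $d=n+1$ in the definition of $\eps_0$.

Consider the mirror-prox method~\cite{Nemirovski} for~\eqref{eq:saddle}, with the Euclidean distance on $X$ and the entropy on $\Delta^N$. Its averaged iterates satisfy
\begin{equation}\label{eq:mp}
F(x^k)-\theta(y^k)\le C_0\,\frac{LR^2+GR\sqrt{\log N}}k
\end{equation}
for an absolute constant $C_0$. The perturbations do not enter this bound, since on $X\times\Delta^N$ they add only the linear terms $\langle v,x\rangle+\langle b,y\rangle$ to $\phi$. The scheme has three steps.
\begin{enumerate}[1.]
\item Run mirror-prox for $k_0>C_0(LR^2+GR\sqrt{\log N})/\eps_0$ iterations.
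\item Set $A=\{i\colon f(x^{k_0})-f_i(x^{k_0})\le\kappa\sigma y_i^{k_0}\}$.
\item Let $K=X\times\Delta^A\subseteq\R^n\times\R^A$, $S(x,y)=\bigl(\nabla_x\phi(x,y),-(f_i(x))_{i\in A}\bigr)$ and $\bar L=L+2G\sqrt{n+1}$. From any $z^0\in K$, run the extragradient method
\[\bar z^k=P_K\Bigl(z^k-\frac{S(z^k)}{2\bar L}\Bigr),\qquad z^{k+1}=P_K\Bigl(z^k-\frac{S(\bar z^k)}{2\bar L}\Bigr),\]
where $P_K$ is the Euclidean projection onto $K$.
\end{enumerate}

\begin{theorem}\label{thm:correction}
Suppose Assumption~\ref{ass} holds in the setting of this section. Let $\delta\in(0,1)$ and
\[Q=\max\{2,n,G,L,R,1/R,1/\sigma,1/\tau,1/\delta\}.\]
There is an absolute constant $C$ such that the following holds with probability at least $1-2\delta$. Step~2 returns $A=I(x^*)$. If moreover $|x^*|\le R/2$, then the iterates of Step~3 satisfy
\[|z^k-z^*|^2\le(1-Q^{-C})^k\,|z^0-z^*|^2,\qquad z^*=(x^*,y^*).\]
\end{theorem}
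\begin{proof}
We work on the event of Theorem~\ref{thm:main}. By~\eqref{eq:mp} and part (c) of that theorem, $A=I(x^*)$. Let $\mu=\delta\tau/R$. Apply Lemma~\ref{lem:tilt} with $h(x)=\frac\mu2|x|^2$ on $X$ and $h(x)=\mu R|x|-\frac\mu2R^2$ outside $X$. After excluding a further event of probability at most $\delta$, we have
\begin{equation}\label{eq:qg}
F(x)-F^*\ge\frac\mu2|x-x^*|^2\qquad\forall x\in X.
\end{equation}

Now suppose $|x^*|\le R/2$, and put $\xi_i=\nabla f_i(x^*)$. Then $\sum_{i\in A}y_i^*\xi_i=0$. Hence $|v|\le G$, so $|\nabla f_i|\le2G$ on $X$, and the monotone operator $S$ is $\bar L$-Lipschitz on $K$. Below, $\lesssim$ hides a factor bounded by an absolute power of $Q$.

\emph{Affine independence.} Let $w\in\R^A$ with $\langle e,w\rangle=0$ and $|w|=1$. There is $\lambda\in(0,\sqrt2]$ such that $y=y^*+\lambda w\in\Delta^A$ vanishes at some index of $A$. By Theorem~\ref{thm:main}(b), $F^*-\theta(y)\ge\eps_0$. On the other hand, linearising $\phi(\cdot,y)$ at $x^*$ gives $\theta(y)\ge F^*-2R\lambda|\sum_iw_i\xi_i|$. Thus
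\begin{equation}\label{eq:licq}
\Bigl|\sum_{i\in A}w_i\xi_i\Bigr|\ge\frac{\eps_0}{3R}\,|w|\qquad\text{whenever }\langle e,w\rangle=0.
\end{equation}

\emph{Error bound.} Let $N_K$ denote the normal cone. We claim that
\begin{equation}\label{eq:eb}
|z-z^*|\lesssim\omega:=\dist\bigl(0,S(z)+N_K(z)\bigr)\qquad\forall z=(x,y)\in K.
\end{equation}
Since $K$ has diameter at most $2R+2$, we may assume that $\omega\le Q^{-C'}$ for a sufficiently large absolute constant $C'$. As $\phi$ is convex-concave,
\begin{equation}\label{eq:gap}
\phi(x,y')-\phi(x',y)\le\omega\,|z-(x',y')|\qquad\forall(x',y')\in K.
\end{equation}
In particular, $F_A(x)-\theta(y)\le(2R+2)\omega<\eps_0$. Corollary~\ref{cor:reduced} and~\eqref{eq:qg} then give $|x-x^*|^2\lesssim\omega$, so $x$ is interior to $X$. Theorem~\ref{thm:main}(b) gives $y\in\relint\Delta^A$. Therefore $N_K(z)=\{0\}\times\R e$, and
\begin{equation}\label{eq:res}
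|\nabla_x\phi(x,y)|\le\omega,\qquad\dist\bigl((f_i(x))_{i\in A},\R e\bigr)\le\omega.
\end{equation}

For $i\in A$, let $q_i=f_i-F^*-\langle\xi_i,\cdot-x^*\rangle$. Then $0\le q_i(x)\le\frac L2|x-x^*|^2\lesssim\omega$. By~\eqref{eq:res}, the vector $(\langle\xi_i,x-x^*\rangle)_{i\in A}$ is thus at distance $\lesssim\omega$ from $\R e$. By~\eqref{eq:licq}, the map $u\mapsto(\langle\xi_i,u\rangle)_{i\in A}$, followed by the projection onto $e^\perp$, has a right inverse of norm at most $3R/\eps_0$. So there is $u$ with $|u|\lesssim\omega$ such that $\langle\xi_i,x+u-x^*\rangle$ is the same for all $i\in A$. The common value is zero, because $\sum_iy_i^*\xi_i=0$. The point $\hat x=x+u$ lies in $X$, and
\[F_A(\hat x)-F^*=\max_{i\in A}q_i(\hat x)\le\max_{i\in A}q_i(x)+L|x-x^*||u|+\frac L2|u|^2<\eps_0.\]
Taking $(x',y')=z^*$ in~\eqref{eq:gap} gives $\sum_iy_i^*q_i(x)\le\omega|z-z^*|$. By Theorem~\ref{thm:main}(d), it follows that $\max_iq_i(x)\lesssim\omega|z-z^*|$. Applying Corollary~\ref{cor:reduced} and~\eqref{eq:qg} at $\hat x$, we obtain
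\[|x-x^*|^2\lesssim\omega|z-z^*|+\omega^2.\]
Next, \eqref{eq:licq} and~\eqref{eq:res} give
\[|y-y^*|\lesssim\Bigl|\sum_iy_i\xi_i\Bigr|\le\omega+L|x-x^*|.\]
Combining the last two estimates yields $|z-z^*|^2\lesssim\omega|z-z^*|+\omega^2$, which implies~\eqref{eq:eb}.

\emph{Linear rate.} The standard extragradient estimate~\cite[Lemma 12.1.10]{FP} is
\[|z^{k+1}-z^*|^2\le|z^k-z^*|^2-\tfrac34|z^k-\bar z^k|^2.\]
The definition of $\bar z^k$ shows that $2\bar L(z^k-\bar z^k)+S(\bar z^k)-S(z^k)$ belongs to $S(\bar z^k)+N_K(\bar z^k)$. This vector has norm at most $3\bar L|z^k-\bar z^k|$. By~\eqref{eq:eb} and the triangle inequality, $|z^k-z^*|\lesssim|z^k-\bar z^k|$, and the result follows.
\end{proof}

\section{Conclusion}

For convex finite-max problems perturbed as in Assumption~\ref{ass}, the active subfunctions can be read off, with probability at least $1-\delta$, once the optimality gap falls below a constant multiple of $\delta^2\sigma/(\kappa n^2)$. For $\kappa\ge6n$, threshold rules cannot do better in general. Any convergence rate for the gap therefore gives an iteration count for support correction, and $N$ enters that count only through the rate and the noise scale.

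We close with three questions.
\begin{itemize}
\item \textbf{Gaussian Perturbations.} For Gaussian noise and the Euclidean norm, Example~\ref{ex:noise} gives a level of order $\delta^2\sigma_0\tau_0/(Gn^{5/2}\sqrt{\log N})$ when $\tau_0\le G$. Our lower bound uses other distributions, and we do not know whether this power of $n$ is optimal.
\item \textbf{The Rate After Correction.} We have not optimised the exponent in Theorem~\ref{thm:correction}, and its proof needs an interior minimiser. It would be useful to find the sharp rate for general $g$.
\item \textbf{Structured Perturbations.} We require an independent offset for every subfunction. It is unclear what holds when many subfunctions share a few random parameters.
\end{itemize}

\end{document}
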